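# The Subsampling Factors at Which a Finite-State Markov Random Field Remains Local

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Subsampling usually destroys the locality of a Markov random field (MRF), but exact cancellations can preserve it. We determine the sets of scales at which this can happen. Consider a homogeneous finite-range interaction on $\mathbb Z^2$ with a finite state space. Call an integer $b$ good if the restriction of the field to $b\mathbb Z^2$ is Markovian with a finite range, which may depend on $b$ but not on the size of the image. The possible sets of good factors are exactly the sets that contain $1$ and belong to the class $\Sigma_2$ of the arithmetical hierarchy. Each of them is realized, on a suitable finite state space, by one nearest-neighbor interaction at all positive temperatures. For example, some MRF is local at the prime factors and at no composite one. It is undecidable whether a nearest-neighbor MRF remains local under subsampling by two. The answer changes when the range is fixed in advance. For a stationary, positive, finite-state field with trivial tail, the dyadic levels that are Markovian with a given range form a finite union of arithmetic progressions, together with a set of Banach density zero.**

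*Index Terms*—**Markov random fields, subsampling, restriction of an MRF, minimal neighborhood, multiresolution modeling, undecidability.**

## I. Introduction

A multiresolution treatment of an MRF needs a usable description of the field at coarse scales. The simplest coarse field is obtained by keeping one site out of $b$ in each direction, and the first thing to know about it is whether its interactions are still local.

Pérez and Heitz [16] studied this problem for arbitrary restrictions on finite graphs. They gave a graph on which the restricted field is always Markovian, and two conditions under which this graph is minimal. For the four-neighbor lattice and any factor $b\ge2$, their graph is complete. Locality can therefore survive only through cancellations that violate one of their conditions. They closed by proposing that the favorable situations be recorded systematically.

Earlier studies of subsampling include those of Jeng [12] and, for Gaussian fields, of Lakshmanan and Derin [14]; see also [13]. At low temperature, a subsampled field may fail to be Gibbsian altogether [6]. A few exact positive examples are known. Chleboun *et al.* [4] proved that the square plaquette model keeps its form under every factor, and the triangular plaquette model under powers of two. In one dimension, a subsampled finite-order chain is a hidden Markov process. One can decide whether such a process is Markovian, given exact arithmetic on its parameters [3], and its order is then at most quadratic in the dimension of a linear representation [1].

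We fix the field and let the factor vary: *which sets of integers can be the set of factors at which one MRF stays local?* The examples above suggest that such a set should have some arithmetic structure. We show that in two dimensions it need have none. For homogeneous finite-range interactions with finite state spaces and arbitrary real values, these sets are exactly the $\Sigma_2$ sets containing $1$ (Theorem 2). In particular, locality can be lost and regained along a dyadic pyramid in any computable pattern. The range of the coarse field is allowed to depend on the factor here, and this freedom matters. For stationary positive fields with trivial tail, a fixed range forces the pattern to be eventually periodic up to a set of density zero (Theorem 3).

Characterizations by computability classes are known for the entropies [9] and periods [11] of multidimensional shifts of finite type. Undecidability results are known for tensor networks [18], for renormalization flows of quantum Hamiltonians [19], and for invariant Bernoulli measures of probabilistic cellular automata [15]. We borrow the classical encoding of machines by tiles (see [17]) and the high-temperature expansion. The difficulty specific to our problem is that a single translation-invariant model, with no forbidden configuration, must have an exactly factorizing marginal on every sublattice $b\mathbb Z^2$. Theorem 3 rests on high-temperature analyticity and on a theorem of Bell, Ghioca, and Tucker [2].

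Section II fixes the terminology and proves the necessary condition. Section III constructs a family of nearest-neighbor fields and computes all their subsampled versions. Section IV derives the characterization and its consequences. Section V treats fixed neighborhoods, and Section VI lists some open questions.

## II. Homogeneous Fields and Their Subsampled Versions

### A. Terminology

The state space $\Lambda$ is finite, and distances are measured in the sup norm. An *interaction* is a family $V=\{V_c\}$ indexed by the finite subsets of $\mathbb Z^2$, where $V_c$ is a real function of $x_c\in\Lambda^c$. It is *homogeneous* if it is translation invariant. It has *finite range* if $V_c=0$ for all $c$ of large diameter. It is *nearest-neighbor* if $V_c=0$ unless $c$ is a site or an edge of the four-neighbor lattice.

A *window* is a finite rectangle $S\subset\mathbb Z^2$. The field $X^S$ has law proportional to $\exp\{-\sum_{c\subset S}V_c(x)\}$. Given a factor $b$, we put $A=S\cap b\mathbb Z^2$ and write $X^S_A$ for the restriction of $X^S$ to $A$. The sites of $A$ are called *visible*, and the other sites of $S$ *hidden*.

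Let $p$ be a positive law on $\Lambda^A$. Two sites $s,t$ are neighbors in its *minimal graph* [16] if they are not conditionally independent given the other sites. Equivalently,

$$p(x)\,p(x^{st})\ne p(x^s)\,p(x^t)\tag{1}$$

for some $x$, some modification $x^s$ of $x$ at $s$, and some modification $x^t$ at $t$, where $x^{st}$ carries both modifications.

### B. Good Factors

*Definition 1:* The *range at factor* $b$, denoted by $\rho(b)$, is the supremum of $\|s-t\|/b$ over all windows $S$ and all edges $\{s,t\}$ of the minimal graph of $X^S_A$. The factor $b$ is *good* if $\rho(b)<\infty$.

Here and below, an empty supremum is $0$. We also need the analogue on the infinite lattice.

*Definition 2:* A field $Y$ on $\mathbb Z^d$ is *Markovian with range* $r$ if the conditional law of each $Y_s$, given all the other variables, depends only on those within distance $r$. For a field $X$ on $\mathbb Z^d$, let $X^{(b)}=(X_{bs})_{s\in\mathbb Z^d}$. We denote by $\rho_X(b)$ the least range of $X^{(b)}$, or $\infty$ if it has none.

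A set $G$ of positive integers is $\Sigma_2$ if there is a decidable relation $R$ such that

$$b\in G\iff \exists m\ \forall k\ \ R(b,m,k).\tag{2}$$

This class contains the decidable sets, the recursively enumerable sets, and their complements.

*Proposition 1:* For every homogeneous finite-range interaction, the set of good factors contains $1$ and is $\Sigma_2$.

*Proof:* The factor $1$ is clearly good. The numbers $e^{-V_c(x)}$ take finitely many values $w_1,\dots,w_n$. Given $S,b,s,t$, the two sites are non-neighbors if and only if finitely many explicit integer polynomials, obtained from (1), vanish at $w=(w_1,\dots,w_n)$. The rational polynomials vanishing at $w$ form a finitely generated ideal, and membership in a fixed such ideal is decidable. Hence the statement "the minimal graph of $X^S_A$ has no edge longer than $rb$" is decidable in $(b,r,S)$. The factor $b$ is good if and only if it holds for some $r$ and all $S$. ∎

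## III. Nearest-Neighbor Fields with Prescribed Restrictions

The fields built here consist of *junctions* connected by straight *wires*. Summing out the hidden sites leaves only junctions that sit at visible sites. Apart from short-range terms, these must assemble into triangles. Each triangle carries a computation, and its weight is a polynomial evaluated at the length of the wires. Locality is thereby reduced to the vanishing of polynomials.

### A. Tile Systems on Triangles

Let $p_1=(0,0)$, $p_2=(0,1)$, $p_3=(1,1)$. The six *directions* are $d_{ij}=p_i-p_j$ for $i\neq j$. The directions $d_{32}=(1,0)$, $d_{21}=(0,1)$, and $d_{31}=(1,1)$ are called *positive*.

A *type* is a proper subset $Z$ of $\{1,2,3\}$, possibly empty. Its *arms* are the directions $d_{ij}$ with $j\notin Z$. With $\{i,j,k\}=\{1,2,3\}$, a pair of types $(Z,Z')$ *fits along* $d_{ij}$ if

$$j\notin Z,\qquad i\notin Z',\qquad k\in Z\iff k\in Z'.$$

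For $N\ge1$, let $T_N=\{(m,\ell)\in\mathbb Z^2:0\le m\le\ell\le N\}$. The *standard type* of $(m,\ell)$ contains $1$ if $\ell=N$, contains $2$ if $m=\ell$, and contains $3$ if $m=0$. Its arms are exactly the directions leading to other points of $T_N$, and the types of adjacent points fit.

*Definition 3:* A *tile system* is a finite set of tiles, each having a type and a sign $\varepsilon(a)=\pm1$, together with a set of *allowed* pairs of tiles for each positive direction $d$. The types of an allowed pair must fit along $d$. Some allowed pairs are *marked*.

A *tiling* of $T_N$ assigns to each point a tile of its standard type, so that all adjacent pairs are allowed. We put

$$Q_N(z)=\sum_{\text{tilings of }T_N} z^{\#\{\text{marked adjacent pairs}\}}\prod_{u\in T_N}\varepsilon(a_u).$$

*Lemma 1:* From a program computing a sequence $(P_n)_{n\ge1}$ of nonzero integer polynomials, one can construct a tile system for which there are integers $N_n\ge n$ with

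$$Q_N=\sum_{n:\,N_n=N}P_n\qquad(N\ge1).$$

*Proof:* Write $P_n$ as a sum of terms $\pm z^k$. Encode it as a word with one block for each term, consisting of the sign followed by $k$ letters $z$.

Consider a nondeterministic Turing machine that starts in cell $0$ of a blank one-sided tape and moves its head by one cell at each step. It works in three phases.

1. It writes $n\ge1$ ones, with exactly one run for each $n$.
2. It deterministically replaces them by the word of $P_n$.
3. It scans this word from left to right, selects one block on the way, and halts at the end. A run that selects no block does not halt.

A transition that selects a negative block has sign $-1$, and all others have sign $+1$. The transitions that read a letter $z$ of the selected block are marked. The weight of a run is the product of its signs times $z$ to the number of its marked steps. The halting runs that choose $n$ have a common length $N_n\ge n$, and their weights add up to $P_n$.

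We now let row $\ell$ of $T_N$ describe time $\ell$. A tile consists of a type $Z$, a tape letter, a transition $\delta$, and an offset $o\in\{-2,\dots,2\}$ from the head. We include a dummy transition *halt*, which starts from the halting state. A single tile must satisfy the following conditions.

- $\delta$ is *halt* if and only if $1\in Z$.
- If $2\in Z$, the letter is blank and $o\ge0$. If $3\in Z$, then $o\le 0$.
- If $Z=\{2,3\}$, then $\delta$ starts from the initial state.
- If $o=0$ and $\delta$ is not *halt*, the letter is the one read by $\delta$.

Besides fitting types, we require the following, with primes denoting the second tile.

- In a horizontal pair, $\delta'=\delta$, and either $o'=o+1$ or $o'=o=\pm2$.
- In a vertical pair, $\delta'$ starts from the state in which $\delta$ ends. If $o\ne0$, the letter is unchanged. If $o=0$, the new letter is the one written by $\delta$, and $o'$ is $-1$ for a right move and $+1$ for a left move.

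Each row then has exactly one head, and tilings of $T_N$ correspond bijectively to runs halting after exactly $N$ steps. Give a tile with $o=0$ the sign of $\delta$, and every other tile the sign $+1$. Mark a vertical pair when its lower tile has $o=0$ and a marked transition. The weight of each tiling is then the weight of its run. ∎

### B. The Interaction

Fix a tile system. Fix also a *counter*, that is, a finite directed graph in which some vertices are declared initial and some final. Loops are permitted, but multiple arcs are not. For $b\ge2$, let $z_b$ be the number of walks of length $b-2$ from an initial vertex to a final one.

*1) Labels:* A *color of direction* $d$, for positive $d$, is a quadruple $(d,a,a',q)$ in which $(a,a')$ is allowed in direction $d$. If this pair is marked, $q$ is a vertex of the counter. Otherwise $q=*$, an extra vertex that is initial and final and has the single arc $*\to*$.

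A *$d$-step* is a pair of colors $\big((d,a,a',q),(d,a,a',q')\big)$ with $q\to q'$. The color $(d,a,a',q)$ is a *port* for $(a,d)$ if $q$ is initial, and a port for $(a',-d)$ if $q$ is final. These definitions give the following count.

**(C)** Consider the sequences of $b-1$ colors that begin with a port for $(a,d)$, proceed by $d$-steps, and end with a port for $(a',-d)$. Their number is $0$ if $(a,a')$ is not allowed in direction $d$, $1$ if it is allowed and unmarked, and $z_b$ if it is marked.

Each site $s$ holds a sign $\eta_s=\pm1$ and a *label* $\lambda_s$, which is either a type or a color.

*2) Gadgets:* A gadget $g$ consists of a subgraph $\Gamma_g$ of the four-neighbor lattice and a function $\varphi_g$ with values in $\{0,\pm1\}$. It may own some additional site variables, called *registers*. All translates of the following gadgets are present.

- *The wire from $s$ to $s+d$, for $d=(1,0)$ or $(0,1)$.* The graph is the edge $\{s,s+d\}$, and
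$$\varphi_g=\eta_s\eta_{s+d}\,\mathbf 1[(\lambda_s,\lambda_{s+d})\text{ is a }d\text{-step}].$$
- *The wire from $s$ to $s+d$, for $d=(1,1)$.* The graph is the unit square having these two sites as opposite corners. A register $\xi$ at $s+(1,0)$ holds a color, and
$$\varphi_g=\eta_s\eta_{s+d}\,\mathbf 1[\xi=\lambda_s]\,\mathbf 1[(\xi,\lambda_{s+d})\text{ is a }d\text{-step}].$$
- *The junction at $u$.* The graph is the $3\times3$ grid centered at $u$. Each of its eight outer sites has a register holding a tile. We set $\varphi_g=0$ unless these registers all hold the same tile $a$, the type of $a$ is $\lambda_u$, and $\lambda_{u+d}$ is a port for $(a,d)$ for every arm $d$ of this type. In that case
$$\varphi_g=\varepsilon(a)\,\eta_u\prod_{d\text{ an arm}}\eta_{u+d}.$$

In each case we can write $\varphi_g=\prod_{e}f_{g,e}$ over the edges of $\Gamma_g$, where $f_{g,e}\in\{0,\pm1\}$ depends only on variables at the two ends of $e$. For a junction, the outer edges test the equality of the registers, and one edge at $u$ tests the type and carries $\varepsilon(a)\eta_u$. The test and the sign attached to $u+d$ involve only variables at that site, and are put on any one edge there. We choose these factorizations in a translation-invariant way.

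The graphs have the following property.

**(P)** For $b\ge2$, the graph $\Gamma_g\setminus b\mathbb Z^2$ is nonempty and connected, and it contains an end of every edge of $\Gamma_g$.

Indeed, at most one vertex is removed, except from a $3\times3$ grid when $b=2$. There, two opposite midpoints or the four corners may be removed, and the rest is still connected.

*3) Potentials:* For every gadget $g$, every edge $e$ of $\Gamma_g$, and every end $s$ of $e$, the site $s$ holds two *private signs* $\sigma_{g,e,s}$ and $\sigma'_{g,e,s}$. For $e=\{s,t\}$, put

$$h_{g,e}=f_{g,e}\,\sigma_{g,e,s}\sigma_{g,e,t}+(1-f_{g,e}^2)\,\sigma'_{g,e,s}\sigma'_{g,e,t},\qquad \tau_{g,s}=\prod_{e\ni s}\sigma_{g,e,s}.$$

Both quantities take the values $\pm1$. The interaction is

$$V_{\{s\}}=-\sum_{g:\,s\in\Gamma_g}\tau_{g,s},\qquad V_e=-\sum_{g:\,e\in\Gamma_g}h_{g,e}.\tag{3}$$

The state $x_s$ lists all the variables held at $s$, indexed by the position of their gadget relative to $s$. Thus $\Lambda$ is finite, and $V$ is homogeneous, nearest-neighbor, and integer-valued.

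We use the interaction $\beta V$ with $\beta>0$, and write $\theta=\tanh\beta$.

### C. Distribution of the Restriction

Fix $b\ge2$ and a window $S$. All averages below are uniform averages over variables held at hidden sites. For a gadget $g$, let $\tau_g=\prod_{s\in\Gamma_g\cap b\mathbb Z^2}\tau_{g,s}$. Let $m_g$ be the number of edges of $\Gamma_g$ plus the number of its vertices outside $b\mathbb Z^2$.

*Lemma 2:* After averaging over the private signs at hidden sites, the Boltzmann weight on $S$ is proportional to

$$\prod_{u\in A}\pi_u\ \prod_{g:\,\Gamma_g\subset S}\big(1+\theta^{m_g}\tau_g\varphi_g\big),\qquad \pi_u=\prod_{g:\,u\in\Gamma_g}(1+\theta\tau_{g,u}).\tag{4}$$

*Proof:* Since $e^{\beta y}=\cosh\beta\,(1+\theta y)$ for $y=\pm1$, the weight is proportional to the product of all the factors $1+\theta h_{g,e}$ with $e\subset S$ and $1+\theta\tau_{g,s}$ with $s\in S$. Different gadgets have different private signs, so we may average one gadget at a time.

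Every edge has a hidden end. Averaging over the signs $\sigma'$ therefore replaces $h_{g,e}$ by its first term. Set aside the factors of visible sites, which make up the $\pi_u$, and expand the rest. A term is indexed by a set $E$ of edges and a set $H$ of hidden vertices of $\Gamma_g$, all within $S$. It survives the average over the signs $\sigma$ only if, for each hidden vertex $s$ and each edge $e\ni s$ of $\Gamma_g$,

$$e\in E\iff s\in H.$$

By (P), there are two possibilities. Either $E$ and $H$ are empty, and the term is $1$. Or $H=\Gamma_g\setminus b\mathbb Z^2$ and $E$ contains every edge. The second case requires $\Gamma_g\subset S$ and gives $\theta^{m_g}\tau_g\varphi_g$. ∎

Now fix the visible configuration $x_A$. A *coarse edge* is a pair $\{u,u+bd\}\subset A$, where $d$ is a direction. Its $b-1$ interior sites are hidden. Horizontal, vertical, and diagonal lines through $b\mathbb Z^2$ cross only in $b\mathbb Z^2$. Hence *distinct coarse edges have disjoint interiors*.

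A coarse edge is *free* if both its ends are labeled by colors. Two ends labeled by types are *joined* if each has an arm pointing to the other. The connected components of the type-labeled sites of $A$ under this relation are called *clusters*.

A cluster $K$ is *admissible* if two conditions hold:

- the graphs of the junctions at its sites lie in $S$;
- for each arm $d$ of each $u\in K$, the site $u+bd$ belongs to $A$, and is either joined to $u$ or labeled by a color of direction $\pm d$.

For a free edge $e$, let $\mathcal S_e$ be the set of the $b$ wires along it. For an admissible cluster $K$, let $\mathcal S_K$ consist of its junctions and of the wires on the coarse edges along its arms, except the wires that end at a site of $K$. Define $w_e$ and $w_K$ as the average of $\prod_g\theta^{m_g}\tau_g\varphi_g$ over the hidden variables, with $g$ running through $\mathcal S_e$ and $\mathcal S_K$ respectively. Put $w_K=0$ if $K$ is not admissible. Then $|w_e|\le\theta$ and $|w_K|\le\theta^{|K|}$.

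*Lemma 3:* The law of $X^S_A$ is proportional to

$$\prod_{u\in A}\pi_u\prod_{e\text{ free}}(1+w_e)\prod_{K\text{ cluster}}(1+w_K).\tag{5}$$

*Proof:* Expand the product over gadgets in (4), and consider the term indexed by a set $\mathcal S$ of gadgets. Fix hidden labels and registers for which $\varphi_g\neq0$ for all $g\in\mathcal S$. Call $s$ a *terminal* of $g$ if $\eta_s$ occurs in $\varphi_g$. The term survives the average over the signs $\eta$ only if every hidden site is a terminal of an even number of members of $\mathcal S$. Assume that this holds.

A site labeled by a type can be a terminal only of the junction centered there. Hence all junctions in $\mathcal S$ have visible centers.

A site $s$ with a color of direction $d$ can be a terminal of at most one member behind it. The candidates are the wire from $s-d$ to $s$ and the junction at $s-d$, and they require different labels at $s-d$. Likewise, it is a terminal of at most one member ahead of it. Thus a hidden terminal is used from both sides.

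It follows that every wire of $\mathcal S$ continues in a straight line, both ways, up to the next visible site. Every arm of a junction of $\mathcal S$ continues in the same way. So $\mathcal S$ fills entire coarse edges. At an end of a filled edge, there is either a color of the right direction, or a junction of $\mathcal S$ with an arm along that edge. Consequently $\mathcal S$ is a union of sets $\mathcal S_e$, with $e$ free, and of sets $\mathcal S_K$, with $K$ admissible.

These sets occupy different coarse edges, and each register belongs to one gadget. They are therefore disjoint and involve disjoint hidden variables. The average over any union of them factorizes, and summing over all unions gives (5). ∎

Call $\Delta=u_0+bT_N$, with $u_0\in b\mathbb Z^2$, a *triangle of size* $N$. Let $\mathbf 1_\Delta$ be the indicator that its labels are the standard types. If $\Delta\subset A$ and $\mathbf 1_\Delta=1$, then $\Delta$ is a cluster.

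*Lemma 4:* If $|K|\ge2$ and $w_K\ne0$, then $K$ is a triangle with standard types. For a triangle $\Delta$ of size $N$ with standard types, whose junction graphs lie in $S$,

$$w_\Delta=\kappa\,Q_N(z_b)\prod_{u\in\Delta}\eta_u\tau_{g(u),u}.\tag{6}$$

Here $g(u)$ is the junction at $u$, and $\kappa>0$ does not depend on $x_A$, on $S$, or on the position of $\Delta$.

*Proof:* Suppose that $|K|\geq 2$ and $w_K\ne0$. Then $K$ is admissible, and by (C) joined sites have fitting types. Call an arm *closed* if it leads to a joined site.

We first show that all arms are closed. Suppose that the arm $d_{ij}$ of $u$ is closed and leads to $v$, and let $k$ be the third index. The arm $d_{kj}$ of $u$ and the arm $d_{ki}$ of $v$ both exist, and they lead to the same site. They are not parallel, so this site cannot carry a color. Hence $d_{kj}$ is closed at $u$. If $k\notin\lambda_u$, then $k\notin\lambda_v$, and the same argument applies to the arm $d_{ik}$ of $u$ and the arm $d_{jk}$ of $v$. Hence $d_{ik}$ is closed at $u$. Any arm of $u$ can be reached from any other by such changes of one index. Since each site of $K$ has a closed arm, all arms are closed.

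Next, start anywhere in the finite set $K$ and follow $d_{12}$ until the type contains $2$. Then follow $d_{13}$ until it contains $3$; these steps preserve $2$. We arrive at a site $u_0$ of type $\{2,3\}$.

Suppose that the row $\{u_0+b(m,\ell):0\le m\le\ell\}$ lies in $K$, that $3$ occurs in its types exactly at $m=0$, and that $2$ occurs exactly at $m=\ell$. This is true for $\ell=0$. Consecutive sites of the row are joined along $d_{32}$, so $1$ occurs in all its types or in none. If it occurs in none, the arms $d_{21}$ and $d_{31}$ show that the next row lies in $K$. A step along $d_{21}$ preserves $3$ and excludes $2$, while a step along $d_{31}$ preserves $2$ and excludes $3$. So the next row has the same properties.

Since $K$ is finite, $1$ occurs in some row $N\ge1$. Then $u_0+bT_N$ has standard types and no arm leaves it. It is therefore equal to $K$.

To obtain (6), note that each hidden sign $\eta$ in $\mathcal S_\Delta$ occurs twice. The only visible vertices of these gadgets are the centers of the junctions, so all their registers are averaged. The junction registers give a sum over the choice of a tile at each site of $\Delta$. For a fixed choice, the labels on different coarse edges are summed independently, and (C) applies to each edge. The total is $Q_N(z_b)$. The powers of $\theta$ and the normalizations of the averages do not depend on the tiles, and they form $\kappa$. ∎

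### D. Minimal Graph of the Restriction

*Theorem 1:* Let $V$ be the interaction (3), let $\beta>0$ and $b\ge2$, and put $N(b)=\sup\{N:Q_N(z_b)\ne0\}$. Then the interaction $\beta V$ has the following properties.

1. $N(b)\le\rho(b)\le\max\{2,N(b)\}$.
2. If $N(b)=\infty$, any two sites of $b\mathbb Z^2$ are neighbors in the minimal graph of $X^S_A$ once $S$ contains a large enough square centered at the origin.
3. If $X$ is a limit in law of the fields $X^S$ along windows increasing to $\mathbb Z^2$, then $X^{(b)}$ is Gibbsian for an absolutely summable interaction, and $\rho_X(b)$ satisfies the bounds in 1).

*Proof:* In (5), consider the factors $\pi_u$, the factors of free edges, and the factors of one-site clusters. Each of them depends on visible sites within distance $b$ of a single site. This remains true when the condition of being a free edge or a one-site cluster is included in the factor.

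By Lemma 4, the remaining factors can be written as $\prod_\Delta(1+\mathbf 1_\Delta w_\Delta)$, with $w_\Delta$ given by (6). The product runs over the triangles whose junction graphs lie in $S$. A triangle of size $N$ has diameter $Nb$, which proves the upper bound.

Suppose that $Q_N(z_b)\ne0$. Let $s,t$ be two sites of such a triangle $\Delta$ of size $N$, and take a configuration with $\mathbf 1_\Delta=1$. The signs $\eta_s$ and $\eta_t$ occur in no factor of (5) other than $1+w_\Delta$. If we flip them, the ratio of the two sides of (1) is

$$\left(\frac{1+w_\Delta}{1-w_\Delta}\right)^2\ne1.\tag{7}$$

So $s$ and $t$ are neighbors, which gives the lower bound. Any two sites of $b\mathbb Z^2$ lie in a triangle of every sufficiently large size, which gives 2).

For 3), observe that each factor is independent of $S$ once it lies far enough inside $S$. A site belongs to $|T_N|$ triangles of size $N$, and $|w_\Delta|\le\theta^{|T_N|}$. The logarithms of the factors thus form an absolutely summable interaction on $b\mathbb Z^2$.

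The one-site conditional probabilities of $X^S_A$ converge uniformly to those of this interaction, which are positive and continuous. The limit field therefore has these conditional probabilities, and it has full support. By continuity, they depend almost surely only on a given finite set of sites if and only if they do so everywhere. The two arguments above then bound $\rho_X(b)$ in the same way. ∎

Part 3) shows that the loss of locality in these models is not caused by the non-Gibbsian behavior studied in [6].

## IV. Consequences on the Possible Sets of Scales

### A. Characterization of the Good Factors

Let $(F_n)_{n\ge1}$ be a computable sequence of finite subsets of $\{2,3,\dots\}$, given as explicit lists. Apply Lemma 1 to

$$P_n(z)=\prod_{j\in F_n}(z-j+2)^2 .$$

Take the counter with arcs $0\to0$, $0\to1$, $1\to1$, where $0$ is initial and $1$ is final. Then $z_b=b-2$. The number $P_n(z_b)$ is nonnegative, and it vanishes exactly when $b\in F_n$. Hence

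$$N(b)=\sup\{N_n:b\notin F_n\},\qquad\text{where }N_n\ge n.\tag{8}$$

*Theorem 2:* For a set $G$ of positive integers, the following are equivalent.

1. $G$ is the set of good factors of a homogeneous finite-range interaction on $\mathbb Z^2$ with a finite state space.
2. $1\in G$ and $G$ is $\Sigma_2$.
3. There is an integer-valued homogeneous nearest-neighbor interaction $V$, on some finite state space, such that $G$ is the set of good factors of $\beta V$ for every $\beta>0$.

In 3), the interaction can be chosen so that, for $b\notin G$, any two sites of $b\mathbb Z^2$ are neighbors in the minimal graph of the restriction in all large enough windows. It can be chosen so that, in addition, $G=\{b:\rho_X(b)<\infty\}$ for every infinite-volume limit $X$ of the fields $X^S$.

*Proof:* Clearly 3) implies 1), and Proposition 1 shows that 1) implies 2).

Assume 2), and let $R$ be as in (2). Let $m_n(b)$ be the least $m\le n$ such that $R(b,m,k)$ holds for all $k\le n$, or $n+1$ if there is none. If $b\in G$, this sequence is eventually constant. If $b\notin G$, it tends to infinity. Put

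$$F_n=\{b:\ 2\le b\le n,\ m_{n+1}(b)=m_n(b)\}.$$

A factor $b\ge2$ lies in $G$ if and only if it lies in all but finitely many of the sets $F_n$. By (8), this is equivalent to $N(b)<\infty$. Theorem 1 gives 3) and the two additional statements. ∎

Thus one MRF is local exactly at $1$ and the primes. Another is local at every factor except $2$, although its subsampled version at factor $4$, which is local, is a restriction of the nonlocal one at factor $2$.

The equivalence of 1)–3) holds in every dimension $d\ge2$. Proposition 1 does not use the dimension, and one can place independent copies of the field on parallel planes.

### B. Deciding Locality and Bounding the Neighborhood

*Corollary 1:* Fix $\beta>0$. Given a finite state space and an integer-valued homogeneous nearest-neighbor interaction $V$ on $\mathbb Z^2$, it is $\Sigma_2$-complete, and so undecidable, whether the factor $2$ is good for $\beta V$.

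*Proof:* All Boltzmann weights are integer powers of $e^\beta$. The argument of Proposition 1 is therefore uniform in $V$, and the problem is in $\Sigma_2$. Conversely, given a statement $\exists m\,\forall k\,R(m,k)$, apply the proof of Theorem 2 to this relation, which does not depend on $b$. The construction of $V$ is effective, and $2$ is good if and only if the statement is true. ∎

*Corollary 2:* There is a homogeneous nearest-neighbor interaction on a finite state space for which every factor is good, but $\rho$ is bounded above by no computable function.

*Proof:* Number the Turing machines by the integers $b\ge2$. Let $F_n$ be the set of those $b\le n$ whose machine does not halt at exactly step $n$ on the empty input. Each $b$ is missing from finitely many $F_n$, so it is good. If machine $b$ halts at step $n\geq1$, then $\rho(b)\ge N_n\ge n$ by (8). A computable bound on $\rho$ would therefore solve the halting problem. ∎

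The one-dimensional results of [1], [3] thus have no analogue for positive fields in the plane. Since $\beta$ may be arbitrarily small, this is so even under Dobrushin's uniqueness condition.

### C. Periodic Patterns with a Small Neighborhood

*Corollary 3:* Let $G$ be an eventually periodic set of positive integers containing $1$. There is a homogeneous nearest-neighbor interaction $V$ on a finite state space such that, for $\beta V$ with any $\beta>0$, we have $\rho(b)\le2$ for $b\in G$ and $\rho(b)=\infty$ otherwise. The same holds for $\rho_X$ in every infinite-volume limit.

*Proof:* Take $P_n(z)=z$ for all $n$. As counter, take a directed path leading into a cycle, with its first vertex initial. Choose the final vertices so that $z_b=0$ for $b\in G$ and $z_b=1$ otherwise. Then apply Theorem 1. ∎

In particular, every eventually periodic set $L\ni0$ of dyadic levels occurs with range at most $2$. If $L$ has period $p$ from $k_0$ on, take for $G$ the union of the residue classes of the numbers $2^k$, $k\in L$, modulo $2^{k_0}(2^p-1)$. Then $2^k\in G$ if and only if $k\in L$.

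## V. Subsampling with a Fixed Neighborhood

We now show that, up to a set of density zero, these periodic patterns are the only ones a fixed neighborhood permits. We work on the infinite lattice $\mathbb Z^d$, and the original field need not be Markovian. Three known results are used.

- **(F1)** Let $V^\circ$ be a homogeneous interaction having only one-site potentials. In the finite-dimensional space of complex homogeneous interactions of range $r$, it has a neighborhood $D$ with two properties. Each real $V\in D$ has a unique Gibbs field $\mu_V$. Every cylinder probability of $\mu_V$ extends holomorphically to $D$, the same $D$ serving for all cylinders. This is high-temperature analyticity [5], [10].
- **(F2)** The ring of germs of holomorphic functions on a closed polydisc is Noetherian [7].
- **(F3)** Let $\Phi$ be a continuous self-map of a Noetherian topological space, $x$ a point, and $Y$ a closed set. Then $\{k:\Phi^k(x)\in Y\}$ is a union of finitely many arithmetic progressions and a set of Banach density zero [2, Theorem 1.4].

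A set of integers has *Banach density zero* if its proportion in an interval tends to zero uniformly as the length of the interval grows.

*Theorem 3:* Let $X$ be a stationary field on $\mathbb Z^d$ with a finite state space, positive cylinder probabilities, and trivial tail $\sigma$-field. Fix $r\ge1$, and put

$$G_r=\{b:\rho_X(b)\le r\},\qquad L=\{k\ge0:2^k\in G_r\}.$$

1. Every set $C$ of positive integers has a finite subset $C_0$ such that, for all $b\in G_r$, the inclusion $bC_0\subset G_r$ implies $bC\subset G_r$.
2. There is an integer $m$ such that, if $L$ contains $m$ consecutive integers, it contains all larger ones.
3. $L$ is a union of finitely many arithmetic progressions and a set of Banach density zero.

*Proof:* Let $W=\{s:\|s\|\le r\}$, let $p^b$ be the law of $X^{(b)}$ on $W$, and fix a reference state $a\in\Lambda$. For a set $c\ni0$ of diameter at most $r$, put

$$V^b_c(x)=-\sum_{c'\subset c}(-1)^{|c\setminus c'|}\log p^b(x_{c'},a_{W\setminus c'}).$$

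If $b\in G_r$, then $X^{(b)}$ is a Gibbs field for the homogeneous interaction $V^b$ of range $r$ generated by these potentials. This is the Hammersley–Clifford representation [8, Chapters 1 and 2].

By stationarity and tail triviality, $p^b$ tends to a positive product law as $b\to\infty$. Hence $V^b$ tends, along $G_r$, to an interaction $V^\circ$ with one-site potentials only. (If $G_r$ is finite, all three assertions are immediate.) Take $D$ as in (F1), and a closed polydisc $D_0\subset D$ centered at $V^\circ$. There is $b_0$ such that, for $b\in G_r$ with $b\ge b_0$, we have $V^b\in D_0$ and $X^{(b)}$ has law $\mu_{V^b}$.

By martingale convergence, a positive stationary field with finite-dimensional laws $p_B$ is Markovian with range $r$ if and only if

$$p_B(x)\,p_{W\setminus\{0\}}(x)=p_{B\setminus\{0\}}(x)\,p_W(x)\tag{9}$$

for all finite $B\supset W$ and all $x$. Apply (9) to the subsampled version of $\mu_V$ at factor $n$. By (F1), this gives a family $\mathcal F_n$ of holomorphic functions on $D$. Since $(X^{(b)})^{(n)}=X^{(bn)}$, for $b\in G_r$ with $b\ge b_0$ we have

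$$bn\in G_r\iff\text{all functions of }\mathcal F_n\text{ vanish at }V^b.$$

By (F2), the ideal generated by the families $\mathcal F_n$, $n\in C$, is already generated by those with $n$ in a finite set $C_0\subset C$. This proves 1) for $b\ge b_0$. For each $b<b_0$ with $bC\not\subset G_r$, add to $C_0$ one element $n\in C$ with $bn\notin G_r$. This completes 1).

Assertion 2) is the case $C=\{2^j:j\ge0\}$.

For 3), let $L_j=\{k\ge0:k+j\in L\}$. Let $J$ be a nonempty set of indices, with least element $j_0$. Apply 1) with $C=\{2^{j-j_0}:j\in J\}$ and $b=2^{k+j_0}$. It shows that $\bigcap_{j\in J}L_j$ equals a finite subintersection. So the family $\mathcal I$ of finite intersections of the $L_j$, including $\mathbb N$ itself, has no infinite strictly decreasing chain.

Give $\mathbb N$ the coarsest topology in which all the $L_j$ are closed. We claim that each $I\in\mathcal I$ is a Noetherian subspace. Otherwise, take a minimal counterexample $I$. Every proper closed subset of $I$ lies in a finite union of members of $\mathcal I$ strictly contained in $I$, and is therefore Noetherian. But a space whose proper closed subsets are all Noetherian is itself Noetherian, a contradiction.

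In particular, $\mathbb N$ is Noetherian. The map $k\mapsto k+1$ is continuous, because the preimage of $L_j$ is $L_{j+1}$. Now apply (F3) with $x=0$ and $Y=L_0$. ∎

The hypotheses hold for every stationary extremal Gibbs field of a finite-range interaction on a finite state space, at any positive temperature [8]. They hold in particular for the fields of Section III when $\beta$ is small.

Theorems 2 and 3 can be compared on one example. By Theorem 2, there is such a field that is local at level $k\ge1$ of the dyadic pyramid exactly when $k$ is not a square. By part 2) of Theorem 3, every field satisfying the hypotheses and having this pattern must use unboundedly large neighborhoods.

## VI. Conclusion

For homogeneous finite-state MRFs in the plane, the sets of factors at which subsampling preserves locality are exactly the $\Sigma_2$ sets containing $1$. No algorithm recognizes the favorable situations, even for nearest-neighbor interactions at high temperature and the factor two. For stationary positive fields with trivial tail, prescribing the neighborhood restores structure: the favorable dyadic levels are eventually periodic up to a set of Banach density zero. Every eventually periodic pattern containing level $0$ occurs.

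Our constructions use large state spaces, which depend on the prescribed set, and specially designed interactions. They do not contradict the generic loss of locality described in [16].

Two questions remain open. The first is whether Theorem 2 holds for binary fields if the original interaction may have any finite range. The second is whether the exceptional set in part 3) of Theorem 3 can always be taken finite. A positive answer, combined with Corollary 3, would complete the description of the dyadic patterns for a fixed range $r\ge2$.
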